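# A sharp bound on the failure of mean-field theory for stationary firing rates in sparse plastic networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field theory predicts the firing rate distribution in a network of leaky integrate-and-fire (LIF) neurons by treating the rates presynaptic to a neuron as independent samples from a common distribution. Vegué, Allard and Desrosiers extended this step to plastic networks, in which each rate solves an implicit equation. Here we determine how far the step can be taken. We study the coupled stationary rate equations on large directed configuration models with bounded degrees and bounded weights. For all stationary states in which each neuron, with its input frozen, is stable with a fixed margin, we prove that
$$D\le \log M+\Lambda .$$
Here $D$ is the relative entropy of the true input distribution with respect to the independent one, $M$ is the largest number of stable rates of one neuron, and $\Lambda$ is the exponent with which perturbations grow per synapse crossed. Thus, when $M=1$, every state with $\Lambda=0$ satisfies the independence hypothesis exactly, at any coupling strength. Neither coefficient in the bound can be lowered. Moreover, in a suitable parameter range, the inhibitory Oja-type rule of those authors has stable states whose summed input remains non-Gaussian as the degree grows, with $1+2/\pi$ times the predicted variance. No choice among the solutions of the single-neuron equation recovers their rate distribution.

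**Keywords:** leaky integrate-and-fire, synaptic plasticity, mean-field, relative entropy, stability

## Introduction

The stationary activity of a recurrent network of LIF neurons is usually computed in two steps. The first replaces spike trains by firing rates and leaves one equation per neuron [1, 2]. The second replaces these coupled equations by an equation for a distribution. It assumes that the terms in the input to a neuron are independent and identically distributed, and it then applies the Central Limit Theorem (CLT). This procedure has been used for increasingly heterogeneous networks [3, 4].

Vegué, Allard and Desrosiers [5] carried it out for networks with a prescribed joint degree distribution, whose weights are either fixed and random (model A) or plastic (model B). In model B the incoming weights of a neuron depend on its own rate. The rate therefore solves a scalar equation, and the theory uses a map $\Phi$ that picks one solution. Stability and multiplicity of the stationary states are left open in [5].

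These questions bear on the second step itself. A stationary state is a function of the whole graph, so the rate of a neuron may depend on where that neuron projects. Two neurons with a common target then need not be independent, even in a sparse random network.

Previous work has approached this difficulty from two sides. Fraiman, Lin and Olvera-Cravioto [6] justified the distributional equation on directed random graphs when the update is a global contraction and a unit does not depend on itself. In that setting the stationary state is unique. Dynamical mean-field theory needs no contraction [7], but it follows trajectories with the large-network limit taken first, and so does not classify the fixed points of a given graph. On the other side, fixed points of densely connected rate networks have been counted [8, 9], also for bistable units [10]. Stubenrauch et al. [11] found by an averaged Kac–Rice calculation that the unstable fixed points of a chaotic network have a non-Gaussian distribution.

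The aim of this work is to bound the error of the independence hypothesis without assuming uniqueness or weak coupling. We accept the first step above and consider one population with bounded degrees and weights. Among states whose individual neurons are stable with a fixed margin, we show that independence can fail for only two reasons: the state amplifies perturbations exponentially, or single neurons have several stable rates. Examples show that each cause can produce as much error as the bound allows. The second cause operates at large degree, with small weights and with the plasticity rule of [5].

The proof uses two ideas from elsewhere. Its counting step is a directed version of the entropy inequalities of Backhausz and Szegedy, who also combined them with Gaussian smoothing [12, 13]. The principle that dependence on the future requires a positive Lyapunov exponent comes from the theory of iterated random maps [14–16], which corresponds to networks with all degrees equal to one. The contribution here is a sharp inequality for branching networks of nonlinear, possibly multistable neurons. Proofs are given in the Supplementary Information (SI).

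## The neuronal network model

### The stationary rate equations

A *stationary state* of $N$ neurons is a vector $\nu=(\nu_1,\dots,\nu_N)$ that solves
$$
\nu_i=\phi(\mu_i,\sigma_i),\qquad
\mu_i=\mu_{\rm ext}+\tau\sum_{j\to i}w_{ij}\nu_j,\qquad
\sigma_i^2=\sigma_{\rm ext}^2+\tau\sum_{j\to i}w_{ij}^2\nu_j, \tag{1}
$$
where
$$
\phi(\mu,\sigma)^{-1}=\tau_r+\tau\sqrt\pi\int_{(V_r-\mu)/\sigma}^{(V_\theta-\mu)/\sigma}e^{u^2}\operatorname{erfc}(-u)\,du. \tag{2}
$$
These are Eqs. (24) and (25) of [5]. We assume $V_r<V_\theta$ and $\tau,\tau_r,\sigma_{\rm ext}>0$. All rates lie between $0$ and $\nu_{\max}=1/\tau_r$.

### The connectivity structure

The degrees $(K_i^{\rm in},K_i^{\rm out})$ are prescribed and bounded independently of $N$. Their empirical distribution converges to a law $\rho_{\rm in,out}$ with mean degree $\langle K\rangle>0$. The number of synapses is $L=\sum_iK_i^{\rm in}=\sum_iK_i^{\rm out}$.

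Each neuron has $K_i^{\rm in}$ numbered incoming slots and $K_i^{\rm out}$ outgoing slots. Incoming and outgoing slots are matched uniformly at random, conditionally on there being no self-connections or repeated connections. The probability of this condition is bounded away from zero [17].

### The synaptic weights

Each synapse carries an independent mark $\omega_{ij}$, with a common law $\rho_w$ on a compact interval. Its stationary weight is
$$w_{ij}=g(\nu_j,\nu_i,\omega_{ij}),$$
where $g$ is of class $C^2$. Model A is the case $g=\omega_{ij}$. Model B is the case in which $g$ ignores the mark. We do not require $g$ to factorize.

The *input* of neuron $i$ is the list
$$x_i=\big(K_i^{\rm in},K_i^{\rm out},(\omega_{ij},\nu_j)_{j\to i}\big),$$
with the synapses in slot order. Eq. (1) then takes the form $\nu_i=F(\nu_i,x_i)$.

Fix a margin $\gamma\in(0,1]$ and a compact set $U\subset[0,\nu_{\max}]$ of allowed rates, which may be the whole interval. Let $X$ be the compact space of inputs whose presynaptic rates lie in $U$. A *branch* of $x\in X$ is a rate $y\in U$ such that
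$$
y=F(y,x),\qquad 1-\partial_yF(y,x)\ge\gamma. \tag{3}
$$
The inequality says that the neuron is stable against its own plastic feedback. We denote by $M$ the largest number of branches of an input. A stationary state is *regular* if every $\nu_i$ is a branch of $x_i$.

In model A we take $U=[0,\nu_{\max}]$ and $\gamma=1$. Then $M=1$ and all stationary states are regular.

## Limits of the mean-field formalism

### The independence hypothesis

A state defines a distribution of inputs, a distribution of rates and a distribution of presynaptic rates:
$$
P_N=\frac1N\sum_i\delta_{x_i},\qquad
\pi_N=\frac1N\sum_i\delta_{\nu_i},\qquad
\rho_N=\frac1L\sum_jK_j^{\rm out}\delta_{\nu_j}.
$$
We call a sequence of states with $N\to\infty$ *convergent* if these have weak limits $P$, $\pi$ and $\rho$. By compactness, every sequence has a convergent subsequence.

Let $Q_\rho$ be the law of an input whose degrees are drawn from $\rho_{\rm in,out}$, whose marks are drawn from $\rho_w$ and whose presynaptic rates are drawn from $\rho$, all independently. The hypothesis that precedes the CLT in [5] is $P=Q_\rho$. We measure its failure by the relative entropy
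$$D=\int\log\frac{dP}{dQ_\rho}\,dP,$$
with $D=\infty$ if the density does not exist.

### The amplification exponent

The gain from $j$ to $i$, including the adjustment of the weights, is
$$J_{ij}=\frac{\partial_{\nu_j}F(\nu_i,x_i)}{1-\partial_yF(\nu_i,x_i)}\quad\text{if }j\to i,$$
and $J_{ij}=0$ otherwise. The matrix $J^k$ transmits a perturbation across $k$ synapses. We define
$$
\Lambda_k=\frac1{2kN}\sum_i\log\Big(1+\sum_j\big((J^k)_{ij}\big)^2\Big),
\qquad
\Lambda=\inf_{k\ge1}\ \liminf_{N\to\infty}\Lambda_k. \tag{4}
$$
The exponent $\Lambda\ge0$ depends only on the linearization at the state. It vanishes, for instance, if $\sup_N\|J^k\|$ grows subexponentially in $k$. A vanishing fraction of the neurons cannot make it positive.

### The general bound

**Theorem 1.** *For the model above, with $U$ and $\gamma$ fixed, there are sets $\mathcal G_N$ of networks, of probability tending to one, such that every convergent sequence of regular stationary states of networks in $\mathcal G_N$ satisfies*
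$$
D\le\log M+\Lambda. \tag{5}
$$

The states may be chosen after the network has been drawn, and there may be exponentially many of them.

The proof (section S1) compares two estimates of the volume of approximate solutions of Eq. (1). Averaging over networks shows that those with entropy $D$ have normalized volume at most about $M^Ne^{-ND}$. A single exact solution is surrounded by a volume of at least about $e^{-N\Lambda}$.

Read as $\Lambda\ge D-\log M$, the theorem is a lower bound on instability. To express it in time, suppose that the linearized dynamics around the state is
$$
u_i(t)=h_i(t)+\sum_{j\to i}\int_{[0,t]}u_j(t-s)\,\chi_{ij}(ds). \tag{6}
$$
Here $u_i$ is the rate deviation, $h_i$ is an applied perturbation, and $\chi_{ij}$ is a signed measure on $[0,\infty)$ of total mass $J_{ij}$. The kernels may include delays, traces and weight relaxation. We require constants $T,s_0>0$ and $C>1$, independent of $i$ and $N$, such that
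$$
\sum_j\int e^{t/T}|\chi_{ij}|(dt)\le C,\qquad
\sum_j\int e^{-s_0t}|\chi_{ij}|(dt)\le\tfrac12. \tag{7}
$$
Let $r_i(t)$ be the root mean square of $u_i(t)$ when the $h_j$ are unit steps at time zero with independent uniform signs.

**Proposition 2.** *In the setting of Theorem 1, and under Eqs. (6) and (7), for every $t>0$,*
$$
\liminf_{N\to\infty}\frac1N\sum_i\log\big(3+r_i(t)\big)\ \ge\ \Big\lfloor\frac{t}{T\log C}\Big\rfloor\Lambda .
$$

The proof is in section S2. A state with $D>\log M$ thus has an exponentially growing response under every dynamics of this form.

### Network with no plasticity (model A)

Suppose that every input has exactly one branch $\Phi(x)$. This always holds in model A. It also holds in model B, with $U=[0,\nu_{\max}]$, if every solution of $y=F(y,x)$ satisfies the inequality in Eq. (3). Let $\Phi_\#Q_\rho$ denote the law of $\Phi(x)$ under $Q_\rho$.

**Corollary 3.** *In the setting of Theorem 1, if every input has exactly one branch, then*
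$$\Lambda\ge2\,d_{\rm TV}(\pi,\Phi_\#Q_\rho)^2,$$
*where $d_{\rm TV}$ is the total variation distance. If also $\Lambda=0$, then $P=Q_\rho$, $\pi=\Phi_\#Q_\rho$, and for every continuous $h$,*
$$
\int h\,d\rho=\frac1{\langle K\rangle}\int K^{\rm out}\,h(\Phi(x))\,dQ_\rho(x). \tag{8}
$$

*Proof.* The graph of $\Phi$ is compact, so $\Phi$ is continuous. Since $\nu_i=\Phi(x_i)$, we get $\pi=\Phi_\#P$, and Eq. (8) holds with $P$ in place of $Q_\rho$. Now apply Theorem 1 and Pinsker's inequality $D\ge2\,d_{\rm TV}(P,Q_\rho)^2$. ∎

For these states, the only error between Eq. (1) and the equations of [5] in the large-network limit is the normal approximation of a sum of independent terms. The condition $\Lambda=0$ cannot be dropped.

**Theorem 4.** *For every $\eta>0$ there is an instance of model A, with all degrees equal to one and two possible weights, that has stationary states all of whose limits satisfy*
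$$D\ge\log2,\qquad \Lambda\le\log2+\eta,\qquad d_{\rm TV}(\pi,\Phi_\#Q_\rho)\ge\tfrac12 .$$

The coefficient of $\Lambda$ in Eq. (5) is therefore optimal. In the example (section S3), the rate of each neuron determines the weight of its outgoing synapse.

### Network with plastic synaptic weights (model B)

With plasticity, stability no longer suffices. Let all in- and out-degrees equal $K$, and take the inhibitory rule of [5] with weights of order $1/K$:
$$
w_{ij}=-g_0\,\nu_j\,g^{\rm post}(\nu_i),\qquad
g^{\rm post}(y)=\frac y{y^2+\varepsilon},\qquad g_0=\frac\kappa{\tau K}. \tag{9}
$$
We test stability with the noise-free dynamics of slow traces,
$$
\tau_p\frac{d\hat\nu_i}{dt}=-\hat\nu_i+\nu_i,\qquad w_{ij}=-g_0\,\hat\nu_j\,g^{\rm post}(\hat\nu_i), \tag{10}
$$
in which the rates satisfy Eq. (1) at each time.

Let $m$ and $s^2$ be the mean and variance of $\nu_j^2$ over the network. The standardized version of the input sum $S_\mu^i$ of [5] is
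$$Y_i=\frac1{s\sqrt K}\sum_{j\to i}(\nu_j^2-m).$$
The mean-field theory takes it to be standard normal.

By a *Gaussian prediction* we mean a rate distribution obtained as follows. The two sums $\sum_{j\to i}\nu_j^2$ and $\sum_{j\to i}\nu_j^3$ are replaced by a Gaussian vector, with the mean and covariance they would have for independent rates from some law on $[0,\nu_{\max}]$. A solution of the single-neuron equation is then selected by any rule, possibly random. Any convention may be used where the resulting $\sigma^2$ is not positive. This includes every solution of the equations of [5], for every $\Phi$.

**Theorem 5.** *Fix the neuronal parameters, the external input and $\eta>0$. Choose $\kappa>0$ sufficiently small and then $\varepsilon>0$ sufficiently small. There is a set $U$ such that the following holds for all sufficiently large odd $K$, with $\gamma=1/2$.*

*We have $M=2$. With probability tending to one, the network has two regular stationary states with $\Lambda=0$, at which the linearization of Eq. (10) is exponentially stable uniformly in $N$. Their limits as $N\to\infty$ have these properties.*

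*(a) For the first state, the distribution of $Y_i$ converges as $K\to\infty$ to*
$$
\tfrac12\,\mathcal N\big(-\sqrt{2/\pi},\,1\big)+\tfrac12\,\mathcal N\big(\sqrt{2/\pi},\,1\big), \tag{11}
$$
*and its variance converges to $1+2/\pi$. The distribution function of the rates differs from that of every Gaussian prediction by at least an absolute constant $c_0>0$ in supremum norm.*

*(b) The second state satisfies $D\ge\log2-\eta$.*

The proof is in section S4. Part (b) shows that the coefficient of $\log M$ in Eq. (5) is optimal. In part (a) the rates form two peaks of width $O(K^{-1/2})$, and the error concerns the shape of these peaks. Each neuron chooses its branch according to its *targets*, which a map $\Phi$ of its inputs cannot describe.

Theorem 1 also limits how large this effect can be. Consider any states with all degrees equal to $K$, with $M\le2$, $\Lambda=0$ and $s$ bounded below. Under $Q_\rho$, the variable $Y$ is asymptotically standard normal. Relative entropy is lower semicontinuous and does not increase under maps. Hence any limit law of $Y_i$ has relative entropy at most $\log2$ with respect to $\mathcal N(0,1)$. Its variance $v$ must satisfy $(v-1-\log v)/2\le\log2$, so that
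$$0.10<v<3.70 .$$
Theorem 5 attains $v=1+2/\pi\approx1.64$.

## Discussion

We have bounded the error made when the coupled rate equations are replaced by a theory with independent inputs. For neurons with a single branch, the hypothesis of [5] holds for every regular state with zero amplification exponent, whether or not the state is unique. It cannot be extended to all stationary states, even without plasticity. With plasticity, it cannot be extended to all stable states, however large the degree.

The results have several limitations. They concern Eq. (1), so they do not address the Poisson, diffusion or reliable-trace approximations that lead to it. We treated one population with bounded degrees and weights, and we took $N\to\infty$ before $K\to\infty$. Theorem 1 constrains the states that exist and does not assert that a stable one exists.

Our notion of amplification also takes $N\to\infty$ before time. A finite non-normal system can have stable eigenvalues and yet amplify perturbations exponentially over a time that diverges with $N$. Such a system may have $\Lambda>0$.

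Finally, Theorem 4 uses degree one, and Theorem 5 requires small $\kappa$ and $\varepsilon$. We make no claim that either effect occurs in the simulations of [5]. The exact range of input variances that bistable neurons can produce remains open.

---

# Supplementary Information

## S1. Proof of the general bound

We use two standard facts [18].

- A sample of size $L$ from a finite set $\Gamma$ has at most $(L+1)^{|\Gamma|}$ possible empirical distributions. If $\varrho$ is one of them, an independent sample from $\varrho$ has empirical distribution exactly $\varrho$ with probability at least $(L+1)^{-|\Gamma|}$.
- The Donsker–Varadhan formula states that
$$
D=\sup_{\psi\in C(X)}\Big(\int\psi\,dP-\log\int e^\psi\,dQ_\rho\Big). \tag{S1}
$$

### Branches of nearby inputs

Since $\sigma_{\rm ext}>0$, the function $F$ is $C^2$ near $U\times X$. Using a cutoff, we extend it to all real rates, with bounded derivatives up to order two. Let $\tilde X$ be the space of inputs with real presynaptic rates. We use the supremum distance between inputs with equal degrees.

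For $0<r\le\gamma/2$ and $x\in\tilde X$ within distance $r$ of $X$, put
$$Z(x)=\{z:\ \operatorname{dist}(z,U)\le r,\ z=F(z,x),\ 1-\partial_yF(z,x)\ge\gamma-r\}.$$
For all other $x$, put $Z(x)=\emptyset$.

If $r$ is small enough, then $|Z(x)|\le M$ for all $x$. Indeed, the bound on $\partial_y^2F$ separates distinct points of $Z(x)$ by a distance independent of $r$ and $x$. A sequence of counterexamples with $r\to0$ would therefore have a limit point in $X$ with $M+1$ branches. We fix such an $r$.

Suppose that the presynaptic rates of neuron $i$ in a regular state are shifted by small amounts $h_j$, giving an input $x'$. By the implicit function theorem, $Z(x')$ contains a point
$$
z=\nu_i+\sum_jJ_{ij}h_j+O\big(\max_j|h_j|^2\big). \tag{S2}
$$
The margin $\gamma$ makes the allowed size of the shifts and the error constant uniform in $i$, $N$ and the state.

### Upper bound on the volume of approximate solutions

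Let $n_\delta$ be the centered Gaussian density with standard deviation $\delta\in(0,1]$. Define
$$q(y\mid x)=\sum_{z\in Z(x)}n_\delta(y-z)+\delta\,n_1(y),\qquad\text{so that}\qquad\int q(y\mid x)\,dy\le M+\delta .$$
Let $\Gamma=\delta^2\mathbb Z\cap[-1,\nu_{\max}+1]$. For $y\in\mathbb R^N$, let $[y]$ be obtained by rounding each coordinate to a nearest point of $\Gamma$. Write $x_i[y]$ and $\rho[y]$ for the inputs and the presynaptic distribution computed from $[y]$. Let $Q^N_\varrho$ be defined like $Q_\varrho$, with the empirical degree distribution in place of its limit.

For a bounded Lipschitz function $\psi$ on $\tilde X$, set
$$
\mathcal A(y)=\sum_i\psi(x_i[y])-N\log\int e^\psi\,dQ^N_{\rho[y]},
\qquad
\mathcal Z=\int_{\mathbb R^N}e^{\mathcal A(y)}\prod_iq(y_i\mid x_i[y])\,dy .
$$

**Lemma S1.** *For the unconditioned matching, $\mathbb E\mathcal Z\le(L+1)^{2|\Gamma|}(M+\delta)^N$.*

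*Proof.* Fix $y$. The distribution $\varrho=\rho[y]$ does not depend on the matching. The rounded rates that arrive at the $L$ incoming slots form a uniformly random arrangement with empirical distribution $\varrho$. Equivalently, they are an independent sample from $\varrho$ conditioned on having that empirical distribution. Removing the condition gives
$$
\mathbb E\prod_ie^{\psi(x_i[y])}q(y_i\mid x_i[y])
\le(L+1)^{|\Gamma|}\prod_i\mathbb E_{\varrho,i}\big[e^{\psi(x)}q(y_i\mid x)\big],
$$
where $\mathbb E_{\varrho,i}$ averages over independent inputs with the degrees of neuron $i$.

Integrate over $\{y:\rho[y]=\varrho\}$, and enlarge the domain on the right to $\mathbb R^N$ with $\varrho$ held fixed. The integral factorizes and is at most
$$(L+1)^{|\Gamma|}(M+\delta)^N\prod_i\mathbb E_{\varrho,i}\,e^\psi .$$
By the inequality of arithmetic and geometric means, the last product is at most $(\int e^\psi dQ^N_\varrho)^N$. This cancels the normalization in $\mathcal A$. Summing over $\varrho$ proves the lemma. ∎

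We can now define $\mathcal G_N$. By Markov's inequality, with probability tending to one,
$$
\mathcal Z\le N(L+1)^{2|\Gamma|}(M+\delta)^N. \tag{S3}
$$
Next, consider cycles of length $n$, ignoring orientation and counting reciprocal pairs as cycles. Their expected number is at most $(CN)^n/(L-n)^n=O(1)$, because the degrees are bounded. With probability tending to one there are thus at most $\sqrt N$ of them. Both statements survive conditioning on an event of probability bounded below.

Take a countable family of functions $\psi$ whose restrictions are dense in $C(X)$, all $\delta\in\{1,1/2,1/3,\dots\}$, and all cycle lengths. This gives countably many requirements. Let $\mathcal G_N$ impose the first $m_N$ of them, where $m_N\to\infty$ slowly enough that $\mathbb P(\mathcal G_N)\to1$.

Along any sequence of networks in $\mathcal G_N$, each requirement eventually holds. In particular, the ball of any fixed radius around all but $o(N)$ neurons is a tree.

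### Lower bound on the volume around a state

For $\eta\in(0,1]$ and an $N\times N$ matrix $B$, define
$$\ell_\eta(B)=\frac1{2N}\log\det(B^*B+\eta^2I).$$
This is a regularized form of the Fuglede–Kadison log-determinant [19].

**Lemma S2.** *Every regular state satisfies*
$$
\frac1N\log\mathcal Z\ge\int\psi\,dP_N-\log\int e^\psi\,dQ^N_{\rho_N}-\ell_\eta(I-J)-o_\delta(1),
$$
*where $o_\delta(1)\to0$ as $\delta\to0$ for fixed $\psi$ and $\eta$, uniformly in $N$ and the state.*

*Proof.* Put $B=I-J$ and $y=\nu+\delta\xi$, where $\xi$ is a centered Gaussian vector with covariance $(B^{\mathsf T}B+\eta^2I)^{-1}$. In this proof, expectations are over $\xi$. We have
$$\mathbb E\xi_i^2\le\eta^{-2},\qquad \mathbb E(B\xi)_i^2\le1 .$$
Write $\mathcal Z$ as the expectation of its integrand divided by the density of $y$. Jensen's inequality gives
$$
\log\mathcal Z\ge\mathbb E\mathcal A(y)+\sum_i\mathbb E\log q(y_i\mid x_i[y])+N\log\big(\delta\sqrt{2\pi e}\big)-N\ell_\eta(B). \tag{S4}
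$$
The last two terms are the differential entropy of $y$.

For the first term, $\mathbb E|[y]_j-\nu_j|\le2\delta/\eta+\delta^2$. Couple $\rho[y]$ and $\rho_N$ by sampling the same neuron. Since $\psi$ is bounded and Lipschitz and the degrees are bounded,
$$\frac1N\mathbb E\mathcal A(y)=\int\psi\,dP_N-\log\int e^\psi\,dQ^N_{\rho_N}+O(\delta).$$

For the second term, let $E_i$ be the event that $|\xi_j|\le\delta^{-1/4}$ for all $j\to i$. On $E_i$ and for small $\delta$, we have $[y]_j-\nu_j=\delta\xi_j+O(\delta^2)$ for these $j$. By Eq. (S2), some $z\in Z(x_i[y])$ satisfies $y_i-z=\delta(B\xi)_i+O(\delta^{3/2})$. Therefore
$$\log q(y_i\mid x_i[y])\ge-\log\big(\delta\sqrt{2\pi}\big)-\tfrac12\big(|(B\xi)_i|+C\sqrt\delta\big)^2\qquad\text{on }E_i .$$
Outside $E_i$, the term $\delta n_1$ gives
$$\log q(y_i\mid x_i[y])\ge-\log\big(\delta\sqrt{2\pi}\big)+2\log\delta-\tfrac12y_i^2 .$$
The probability of $E_i^c$ is at most $C\exp(-\eta^2\delta^{-1/2}/2)$, and $\mathbb Ey_i^4$ is bounded. It follows that
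$$\mathbb E\log q(y_i\mid x_i[y])\ge-\log\big(\delta\sqrt{2\pi e}\big)-o_\delta(1).$$
Substitution in Eq. (S4) proves the lemma. ∎

Combine Lemma S2 with Eq. (S3). Let $N\to\infty$, then let $\delta\to0$, and then use Eq. (S1). For every $\eta\in(0,1]$ we obtain
$$
D\le\log M+\liminf_{N\to\infty}\ell_\eta(I-J). \tag{S5}
$$

### From the determinant to the amplification exponent

**Lemma S3.** *For regular states of networks in $\mathcal G_N$, and for fixed $k$ and $\eta$,*
$$\ell_\eta(I-J)\le\Lambda_k+C_k\eta+o(1)\qquad\text{as }N\to\infty,$$
*where $C_k$ does not depend on $\eta$.*

*Proof.* The entries of $J$ and the degrees are bounded, so $\|J\|$ is bounded. For complex $\zeta$ with $|\zeta|=1$, put $B_\zeta=I-\zeta J$.

The $i$th diagonal entry of $(B_\zeta^*B_\zeta)^n$ is a sum over closed walks from $i$ of length at most $2n$. Crossing a synapse contributes a factor $\zeta$ in one direction and $\bar\zeta$ in the other. A closed walk in a tree crosses each synapse equally often in both directions, so these factors cancel. Hence $N^{-1}\operatorname{tr}(B_\zeta^*B_\zeta)^n$ is independent of $\zeta$ up to $o(1)$. Uniform polynomial approximation of $\log(t+\eta^2)$ on a bounded interval gives
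$$\ell_\eta(B_\zeta)=\ell_\eta(I-J)+o(1).$$

In a singular value decomposition of $B_\zeta$, replace each singular value $t$ by $\sqrt{t^2+\eta^2}$. The resulting matrix $B'_\zeta$ satisfies
$$\|B'_\zeta-B_\zeta\|\le\eta,\qquad|\det B'_\zeta|=e^{N\ell_\eta(B_\zeta)} .$$
Over the $k$th roots of unity, $\prod_\zeta B_\zeta=I-J^k$. Thus $\prod_\zeta B'_\zeta$ is within $C_k\eta$ of $I-J^k$ in operator norm. Hadamard's inequality bounds a determinant by the product of the row norms, so
$$
k\,\ell_\eta(I-J)\le\frac1N\sum_i\log\Big(\big\|{\rm row}_i(I-J^k)\big\|_2+C_k\eta\Big)+o(1).
$$
For all but $o(N)$ neurons, $(J^k)_{ii}=0$. The squared row norm then equals $1+\sum_j((J^k)_{ij})^2\ge1$. The remaining terms are bounded above. Using $\log(a+b)\le\log a+b$ for $a\ge1$ completes the proof. ∎

Insert Lemma S3 in Eq. (S5), let $\eta\to0$, and take the infimum over $k$. This proves Theorem 1. ∎

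## S2. Growth of the response in time

The step response of Eq. (6) is the matrix $R(t)=\sum_{n\ge0}R_n(t)$, where $R_n(t)=\chi^{*n}([0,t])$. The quantity $r_i(t)$ is the Euclidean norm of its $i$th row.

Let $\|\cdot\|_\infty$ denote the largest absolute row sum, and put $k=\lfloor t/(T\log C)\rfloor$. We may assume $k\ge1$. Eq. (7) gives
$$\|R_n(t)\|_\infty\le e^{s_0t}2^{-n},\qquad\|J^k-R_k(t)\|_\infty\le e^{-t/T}C^k\le1 .$$
Choose $n_0\ge k$, independent of $N$, such that $\sum_{n>n_0}e^{s_0t}2^{-n}\le1$.

If the ball of radius $n_0$ around $i$ is a tree, the $i$th rows of $R_0(t),\dots,R_{n_0}(t)$ have disjoint supports. Consequently $\|{\rm row}_i(J^k)\|_2\le r_i(t)+2$. This holds for all but $o(N)$ neurons, so
$$k\Lambda_k\le\frac1N\sum_i\log\big(3+r_i(t)\big)+o(1).$$
Proposition 2 follows from the definition of $\Lambda$. ∎

## S3. The example in model A

Fix $\mu\in(0,V_\theta)$. By Eq. (2), $\phi(\mu,\sigma)$ vanishes faster than any power of $\sigma$ as $\sigma\to0$. There are therefore arbitrarily small $\sigma$ with $\sigma\,\partial_\sigma\phi/\phi>6$. Fix one and put $y_0=\phi(\mu,\sigma)$.

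For $0\le w_0<\sigma/\sqrt{\tau y_0}$, set
$$\mu_{\rm ext}=\mu-\tau w_0y_0,\qquad\sigma^2_{\rm ext}=\sigma^2-\tau w_0^2y_0 .$$
Both are positive if $\sigma$ is small. A neuron with one synapse of weight $w$ and presynaptic rate $y$ fires at rate
$$f_w(y)=\phi\Big(\mu_{\rm ext}+\tau wy,\ \sqrt{\sigma_{\rm ext}^2+\tau w^2y}\Big).$$
The point $y_0$ is fixed by $f_{w_0}$, with slope
$$\lambda=\tau w_0\,\partial_\mu\phi+\frac{\tau w_0^2}{2\sigma}\,\partial_\sigma\phi .$$
Since $\partial_\mu\phi>0$, this slope runs continuously from $0$ to more than $3$ as $w_0$ increases. Choose $w_0$ so that $2<\lambda<2e^\eta$. Also, $\alpha=\partial_wf_w(y_0)|_{w=w_0}$ is positive.

Let the weights be $w_0\pm\delta$ with equal probabilities, and use the coordinate $u=(y-y_0)/(\alpha\delta)$. The two maps and their local inverses $T_\pm$ are
$$u\mapsto\lambda u\pm1+O(\delta),\qquad T_\pm(u)=\frac{u\mp1}\lambda+O(\delta),$$
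with errors in the $C^1$ norm on bounded sets. Fix $a$ with $1/(\lambda-1)<a<1$. For small $\delta$, both $T_\pm$ are contractions of $[-a,a]$ into itself. The image of $T_+$ is strictly negative and that of $T_-$ is strictly positive.

The network is a union of directed cycles. Around each cycle, the composition of the maps $T_\pm$ prescribed by its weights has a fixed point. We obtain a stationary state in which $u_j=T_\pm(u_i)$ whenever $j\to i$ has weight $w_0\pm\delta$.

In this state, $u_j$ and $w_{ij}-w_0$ always have opposite signs, with $u_j$ bounded away from zero. This event has probability $1$ under $P$ and $1/2$ under $Q_\rho$, so $D\ge\log2$.

When the signs agree, the output has $|u|\ge1-O(\delta)>a$. Thus $\Phi_\#Q_\rho$ puts mass at least $1/2$ outside the support of $\pi$.

Finally, all gains equal $\lambda+O(\delta)$. Hence $\Lambda\le\log\lambda+O(\delta)\le\log2+\eta$ for small $\delta$. This proves Theorem 4. ∎

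## S4. The examples in model B

### The single-neuron equation

Write $p=g^{\rm post}$, $f(h)=\phi(\mu_{\rm ext}-h,\sigma_{\rm ext})$ and $\nu_0=f(0)$. The integrand in Eq. (2) is strictly increasing, and $f$ is a decreasing diffeomorphism from $\mathbb R$ onto $(0,\nu_{\max})$.

Let $a_r<a_\theta$ be the limits of integration in Eq. (2). They grow linearly in $h$ and have a constant difference. For large $h$,
$$f(h)\le Ce^{-a_r^2},\qquad|f'(h)|\le Cf(h)^2e^{a_\theta^2} .$$
Hence $f'$ is bounded on $[0,\infty)$, and
$$
hf(h)\to0,\qquad hf'(h)\to0\qquad\text{as }h\to\infty. \tag{S6}
$$

For an input $x$, put $b=\frac\kappa K\sum_{j\to i}\nu_j^2$ and $c=\frac1K\sum_{j\to i}\nu_j^3$. Then
$$
F(y,x)=\phi\bigg(\mu_{\rm ext}-b\,p(y),\ \sqrt{\sigma_{\rm ext}^2+\frac{\kappa^2p(y)^2c}{\tau K}}\bigg)=f\big(b\,p(y)\big)+O(1/K). \tag{S7}
$$
For fixed $\kappa$ and $\varepsilon$, the error is also $O(1/K)$ after differentiation in $y$. It is $O(1/K^2)$ after differentiation in one presynaptic variable.

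### A family of stable states

Fix $\beta\in(0,1/4]$, to be specified in the proof of part (b). Call a set $S$ of neurons *covering* if every neuron outside $S$ has at least $\beta K$ presynaptic neighbors in $S$. Supersets of covering sets are covering. Put
$$b_+=\kappa\nu_{\max}^2,\qquad b_-=\kappa\beta\nu_0^2/4,\qquad I_+=[\nu_0/2,\nu_{\max}] .$$

On $I_+$ we have $p\le2/\nu_0$ and $|p'|\le4/\nu_0^2$ for every $\varepsilon$. We choose $\kappa$ so small that, for all $y\in I_+$ and $b\in[0,b_+]$,
$$
f(bp(y))\ge\tfrac34\nu_0,\qquad\big|\partial_yf(bp(y))\big|\le\tfrac14,\qquad2\kappa\nu_{\max}\,p(y)\,|f'(bp(y))|\le\tfrac18. \tag{S8}
$$
By Eq. (S6), we can then choose $\varepsilon<\nu_0^2/4$ so small that
$$
f\Big(\frac{b_-}{2\sqrt\varepsilon}\Big)<\sqrt\varepsilon,
\qquad
\frac{2\kappa\nu_{\max}}{b_-}\,h|f'(h)|\le\tfrac18\quad\text{whenever }f(h)\le2\sqrt\varepsilon. \tag{S9}
$$
Set
$$I_-=\Big[\tfrac12f\Big(\frac{b_+}{2\sqrt\varepsilon}\Big),\ \sqrt\varepsilon\Big],\qquad U=I_-\cup I_+ .$$
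The function $p$ increases on $I_-$ and has its global maximum $1/(2\sqrt\varepsilon)$ at $\sqrt\varepsilon$.

**Lemma S4.** *For large $K$ we have $M=2$. Every covering set $S$ gives a regular stationary state with rates in $I_+$ on $S$ and in $I_-$ elsewhere. These states have $\Lambda=0$, and the linearization of Eq. (10) at them is exponentially stable uniformly in $N$.*

*Proof.* We first locate the branches. On $I_-$ we have $\partial_yf(bp(y))\le0$. Together with Eqs. (S7) and (S8), this gives $1-\partial_yF\ge1/2$ on $U$ for large $K$. Each interval therefore contains at most one branch.

The function $y-F(y,x)$ changes sign on $I_+$ for every input, by Eq. (S8). It changes sign on $I_-$ whenever $b\ge b_-$, by Eq. (S9) and the choice of the left endpoint. Thus $M=2$.

Next we bound the gains. At each of these branches,
$$2\kappa\nu_{\max}\,p(y)\,|f'(bp(y))|\le\tfrac18 .$$
On $I_+$ this is Eq. (S8). On $I_-$, put $h=bp(y)$. Then $f(h)\le2\sqrt\varepsilon$ and $p(y)\le h/b_-$, so Eq. (S9) applies.

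Let $a_{ij}$ and $a'_{ij}$ be the derivatives of $\phi(\mu_i,\sigma_i)$ with respect to $\nu_j$ and $\hat\nu_j$ under Eq. (10), evaluated at $\hat\nu=\nu$. Each equals $\kappa\nu_j\,p(y)f'(bp(y))/K+O(1/K^2)$, and their sum is $\partial_{\nu_j}F$. For large $K$ it follows that
$$
\sum_j\big(|a_{ij}|+|a'_{ij}|\big)\le\tfrac14,\qquad\sum_j|J_{ij}|\le\tfrac12. \tag{S10}
$$

Consider the box with sides $I_+$ for neurons in $S$ and $I_-$ for the others. Since $S$ is covering, $b\ge b_-$ throughout the box for every neuron outside $S$. Send each neuron to its branch in the prescribed interval. By Eq. (S10), this map is a contraction of the box in supremum norm. Its fixed point is a regular stationary state. Moreover $\Lambda_k\le(\log2)/(2k)$, so $\Lambda=0$.

For stability, let $u$ and $v$ be the deviations of the rates and traces, and let $d_i=\partial_yF(\nu_i,x_i)\le1/2$. The linearized equations are
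$$u_i=d_iv_i+\iota_i,\qquad\iota_i=\sum_j(a_{ij}u_j+a'_{ij}v_j),\qquad\tau_p\dot v_i=u_i-v_i .$$
Put $\tilde v_i=(1-d_i)v_i$. Then $|v_i|\le2|\tilde v_i|$ and $|d_iv_i|\le|\tilde v_i|$. Eq. (S10) gives
$$\|\iota\|_\infty\le\tfrac14\big(2\|\tilde v\|_\infty+\|\iota\|_\infty\big),\qquad\text{so}\qquad\|\iota\|_\infty\le\tfrac23\|\tilde v\|_\infty .$$
Since $\tau_p\,d\tilde v_i/dt=(1-d_i)(\iota_i-\tilde v_i)$, the norm $\|\tilde v\|_\infty$ decays at rate at least $1/(6\tau_p)$. The $d_i$ are bounded independently of $N$, which completes the proof. ∎

### A state with non-Gaussian input

Let $A$ be the adjacency matrix, with $A_{ij}=1$ if $j\to i$. Let $\Pi$ be the projection that subtracts the mean of a vector, and use the norm $\|z\|^2=N^{-1}\sum_iz_i^2$.

For fixed $K\ge3$, the second eigenvalue of a uniformly random $K$-regular bipartite graph is at most $2\sqrt{K-1}+o(1)$ with probability tending to one [20, Theorem 4]. The matrix $A$ is the biadjacency matrix of such a graph conditioned on a zero diagonal, an event of probability bounded below. We may therefore assume
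$$
\|A\Pi\|\le2\sqrt K. \tag{S11}
$$
Below, $o(1)$ refers to $N\to\infty$ followed by $K\to\infty$.

Give each neuron an independent uniform sign $t_i$, and define
$$e_j=\operatorname{sign}\sum_{i:\,j\to i}t_i .$$
This is the familiar clipped Hebb construction, applied here to the choice of branch.

Suppose that the ball of radius two around $i$ is a tree. Given $t_i$, the $K$ signs $e_j$ with $j\to i$ are independent, with mean $\alpha_Kt_i$. Here
$$\alpha_K=2^{-(K-1)}\binom{K-1}{(K-1)/2},\qquad\sqrt K\,\alpha_K\to\sqrt{2/\pi} .$$
By the CLT, the law of $(Ae)_i/\sqrt K$ tends to Eq. (11). Its second moment, $1+(K-1)\alpha_K^2$, tends to $1+2/\pi$.

For fixed $K$, the pair $(e_i,(Ae)_i)$ is independent of all but a bounded number of the other pairs. Its empirical distribution therefore converges in probability as $N\to\infty$. We fix signs $t_i$ for which this convergence holds. In particular, the mean of $e$ tends to zero.

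Let $S$ consist of the neurons with $e_j=1$, together with all neurons that have fewer than $K/4$ presynaptic neighbors with $e_j=1$. This set is covering. The added neurons have $(Ae)_i/\sqrt K<-\sqrt K/2$, so they form a fraction $o(1)$ of the network. Let $\nu$ be the state of Lemma S4, and put $z_j=\nu_j^2$.

The vector of the values $b_i$ is $\kappa Az/K$. Its mean is $\kappa m\in[b_-,b_+]$, and Eq. (S11) gives $\|b-\kappa m\|=O(K^{-1/2})$. The solutions $y_\pm(b)\in I_\pm$ of $y=f(bp(y))$ are Lipschitz in $b$, on $[0,b_+]$ and $[b_-,b_+]$ respectively. By Eq. (S7), $\nu_i=y_\pm(b_i)+O(1/K)$.

Consequently $z$ is within $O(K^{-1/2})$ of the vector equal to $y_+(\kappa m)^2$ on $S$ and to $y_-(\kappa m)^2$ elsewhere. The difference $\Delta$ between these values is at least $\nu_0^2/4-\varepsilon>0$. Hence
$$\big\|\Pi z-\tfrac\Delta2\Pi e\big\|=o(1),\qquad s=\|\Pi z\|=\tfrac\Delta2+o(1).$$
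Since $Y=A\Pi z/(s\sqrt K)$, a second use of Eq. (S11) gives $\|Y-Ae/\sqrt K\|=o(1)$. This proves the claims about $Y$ in Theorem 5(a).

### Comparison with the Gaussian predictions

The input can be recovered from the rate. With $m$ and $s$ taken from the limiting state, define
$$W(y)=\frac{\sqrt K}{\kappa s}\Big(\frac{f^{-1}(y)}{p(y)}-\kappa m\Big).$$
Suppose that $y$ solves the single-neuron equation with $|b|\le2b_+$ and $|c|\le2\nu_{\max}^3$. Then $bp(y)$ lies in a fixed compact set, so $y$ stays away from $0$ and $\nu_{\max}$. Eq. (S7) gives
$$f^{-1}(y)/p(y)=b+O(1/K).$$

In our state, therefore, $W(\nu_i)=Y_i+O(K^{-1/2})$. Under its rate distribution $\pi$, the distribution function of $W$ tends to that of Eq. (11), which we call $\Psi$.

Now let $\pi'$ be a Gaussian prediction. By Chebyshev's inequality, the above bounds on $b$ and $c$ hold with probability $1-O(1/K)$, uniformly in $\pi'$. On that event, $W$ is within $O(K^{-1/2})$ of the Gaussian variable $\sqrt K(b-\kappa m)/(\kappa s)$.

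Let $d$ be the supremum distance between the distribution functions of $\pi$ and $\pi'$. For fixed $u$ and large $K$, the number $b'=\kappa m+\kappa su/\sqrt K$ lies in $[0,b_+]$, and
$$\{y\in U:W(y)\le u\}=\{y\in U:y\ge f(b'p(y))\} .$$
This is a union of at most two intervals, because $y-f(b'p(y))$ increases on each $I_\pm$. The masses that $\pi$ and $\pi'$ give to an interval differ by at most $2d$. Since $\pi(U)=1$, we also have $\pi'(U^c)\le4d$. Thus
$$|\pi(W\le u)-\pi'(W\le u)|\le8d .$$

The law in Eq. (11) is not Gaussian, since its fourth cumulant is $-8/\pi^2$. Hence there are three points at which the normal quantiles of $\Psi$ are not collinear. By continuity, there is an absolute $c_1>0$ such that every Gaussian distribution function, degenerate or not, differs from $\Psi$ by at least $c_1$ at one of them.

Apply the last inequality just above and just below these points, which absorbs the error $O(K^{-1/2})$. Since $\Psi$ is continuous, we obtain $8d\ge c_1-o(1)$, uniformly in $\pi'$. Part (a) follows with $c_0=c_1/16$. ∎

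### A state that approaches the bound

We use parity constraints, as in Gallager's codes [21]. Fix $\theta\in(0,1/4)$, small in terms of $\eta$, and take $\beta=\theta/4$.

Select each neuron independently with probability $\theta/2$. Then add every neuron with fewer than $\beta K$ selected presynaptic neighbors. The result is covering, and its expected size is at most $(\theta/2+e^{-\theta K/16})N$. For large $K$ and $N$, there is therefore a covering set $S_0$ of size exactly $n=\lfloor\theta N\rfloor$.

We seek a set $T$, disjoint from $S_0$, such that each of the first $N-2n$ neurons has an even number of presynaptic neighbors in $T$. These are $N-2n$ homogeneous linear equations over $\mathbb F_2$ in $N-n$ unknowns. At least $n$ unknowns are free. Setting them to one gives a solution with $n\le|T|\le N-n$.

The complement of $T$ contains $S_0$, so it is covering. Lemma S4 gives a stable state whose rates lie in $I_-$ exactly on $T$. In any limit, $\rho(I_-)\in[\theta,1-\theta]$.

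Let $E$ be the event that an input has an even number of presynaptic rates in $I_-$. It is both open and closed in $X$, so
$$P(E)\ge1-2\theta,\qquad Q_\rho(E)=\tfrac12+\tfrac12\big(1-2\rho(I_-)\big)^K .$$
The entropy $D$ is at least the relative entropy between the two Bernoulli laws with these parameters. That quantity tends to $\log2$ when $K\to\infty$ and then $\theta\to0$. This proves part (b) and completes the proof of Theorem 5. ∎
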